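# A constant-error lower bound for the drifting game of continuous experts

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning, Expert advice, Drifting game, Lower bound

## Abstract

We ask how far one can improve the master algorithm of Mukherjee and Schapire, which learns from $m$ experts predicting in $[-1,+1]$ when the best expert has loss at most $k$. Throughout, $2k$ is a positive integer. Their analysis bounds the value of a drifting game from above by a potential $\phi$, and from below by $\phi-O(\sqrt k)/m$. We prove that the value of this game is at least $\phi-K/m$ for an absolute constant $K$, whatever $m$, $k$ and the number of rounds. The order $1/m$ is optimal. Consequently, any deterministic master facing $(K+1)m$ continuous experts can be forced to make as many mistakes as their bound allows for $m$ experts. Fractional predictions are essential for constant error. With predictions in $\{-1,0,+1\}$ the potential is the same, but the worst-case error is $\Theta(\log k)/m$.

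## 1. Introduction

We study deterministic prediction of binary labels from the advice of $m$ experts, one of which is known to suffer total loss at most $k$. The experts are *continuous* if they predict in $[-1,+1]$, and *abstaining* if they predict in $\{-1,0,+1\}$. We assume that $2k$ is a positive integer.

Mukherjee and Schapire [10] extended the Binomial Weights algorithm [3] to continuous experts by means of drifting games [12]. After their master has made $T$ mistakes, at most $m\phi$ experts can still have loss at most $k$, where $\phi=\phi(T,k)$ is an explicit potential. They gave two converses. First, for $m>2^{2^k}$, the resulting mistake bound is within one of optimal, even against abstaining experts. Second, for every $m$, an adversary can keep $m\phi-O(\sqrt k)$ experts within the loss bound. The second result leaves a factor $O(\sqrt k)$ in the number of experts, and a gap of $O(\log k)$ mistakes when $m$ is about $2^k$.

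Our main result, stated in Section 3 and proved in Sections 5 and 6, replaces $O(\sqrt k)$ by an absolute constant. For all $m$, $k$ and $T>2k$, an adversary with continuous experts can make any deterministic master err $T$ times while keeping at least $m\phi-K$ experts within the loss bound. The mistake bound of [10] is therefore optimal up to a constant factor in the number of experts. If $j$ good experts are promised, the factor is $1+K/j$. For integer $k$ and $m\ge2$, no deterministic master improves on the bound by more than $O(1+\sqrt{k/\ln m})$ mistakes. When $m$ is about $2^k$, this is a constant.

Both adversaries in [10] use only abstaining experts. In Section 4 we show that no such adversary can achieve constant error: in the worst case over $m$ and $T$, the best one falls short of $m\phi$ by $\Theta(\log k)$. Thus the two kinds of experts have the same potential, but approach it with errors of different orders.

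**Other related work.** Schapire [12] proved a lower bound for general drifting games, with error $O(T/\sqrt m)$ in the average loss. The exact results in [3,10] build on Spencer's solution of Ulam's game [14]. Wang and Kohn [16] derive potentials from differential equations. Their lower bound (Theorem 10) uses the partition lemma of [10] and assumes that $m$ is at least a power of $T$. Filmus et al. [8] characterize the optimal mistake bounds for binary experts by shattered trees, and relate the randomized bound to the deterministic one.

Closest to our method is the work of Cooper and Ellis [5] on the alternating strategy of Spencer and Winkler [15]. When $k/T$ is a fixed fraction below $1/2$, they match the bound for binary experts up to a factor $O(\sqrt{\log\log T})$ in $m$. Their additive error on long intervals is of order $\sqrt T$. We borrow the alternation of signs and the way its errors are summed, which goes back to [4]. Choosing a move that makes the opponent's sign irrelevant is an idea from balancing games [13,9], and our penalty terms are pessimistic estimators in the sense of [11]. Lemma 1 adapts Bárány's zonotope strategy [1] (see also [2]) to a player who must announce weights in advance. The greedy rule, which is also of that kind, is analyzed in [6].

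## 2. Expert learning model

Let $B$ be $[-1,+1]$ or $\{-1,0,+1\}$. Each round has three steps.

- The adversary chooses a prediction $\xi_i\in B$ for each expert $i$.
- The master sees these and deterministically outputs $\hat y\in\{-1,0,+1\}$.
- The adversary reveals $y\in\{-1,+1\}$. Expert $i$ loses $\frac12|y-\xi_i|$, and the master makes a mistake if $\hat y\ne y$.

At least $j$ experts are promised to have total loss at most $k$. The model of [10] has $j=1$ and a *weighted-majority* master, which fixes $w\in\mathbb R^m$ before each round and outputs $\operatorname{sign}(w\cdot\xi)$. Our lower bounds hold for all deterministic masters, and our upper bounds use weighted majorities.

### 2.1. The drifting game

Fix $T>2k$ and put $d=T-2k$. We translate the game of [10] so that its $m$ sheep all start at $d$. In each of $T$ rounds the shepherd chooses $w\in\mathbb R^m$. The sheep then choose $z\in B^m$ with $w\cdot z\ge0$, and their position vector $x$ becomes $x+z$. A sheep is *home* if its position is at most $0$. The sheep want as many as possible to finish home, and the fraction that do is the shepherd's loss.

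A round in which the master errs corresponds to the move $z=-y\xi$, and expert $i$ then loses $(1+z_i)/2$. So an expert has loss at most $k$ in $T$ such rounds exactly when its sheep finishes home. A shepherd gives a weighted-majority master, which advances the game only on mistakes.

We prove our lower bounds in the *sign game*. Here the sheep name $z\in B^m$, and an opponent chooses between $x+z$ and $x-z$. A strategy for this game works against any shepherd, because one of $\pm z$ satisfies the drifting constraint. It also works against any deterministic master: let the experts predict $z$, and choose a label that makes the master wrong.

### 2.2. Random walks and the potential

We write $c,C$ for positive absolute constants whose values may change from line to line.

Let $b_t(y)$ be the probability that a simple random walk from $0$ is at $y$ after $t$ steps. For integers $x\ge0$, let $h_t(x)$ be the probability that the walk from $x$ visits $0$ within $t$ steps. Put $h_t=h_0$ for $t<0$, and $q_t=h_t-h_{t-1}$. Define
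$$(Pp)(x)=\tfrac12\big(p(x-1)+p(x+1)\big)\quad(x\ge1),\qquad (Pp)(0)=p(0),$$
so that $h_t=Ph_{t-1}$ for $t\ge1$. We use the following standard consequences of the reflection principle and of binomial estimates (see [7, Chapters III and VII]). For $t\ge1$,
$$c\,t^{-1/2}e^{-Cy^2/t}\le b_t(y)\le C\,t^{-1/2}e^{-cy^2/t}\qquad(|y|\le t,\ y\equiv t \bmod 2),\tag{1}$$
$$q_t(x)=\frac xt\,b_t(x),\qquad h_t(x-1)-h_t(x)=b_t(x-1)+b_t(x)\qquad(x\ge1),\tag{2}$$
$$c\,e^{-Cx^2/t}\le h_t(x)\le e^{-x^2/(2t)}\qquad(0\le x\le t).\tag{3}$$
The last upper bound is the maximal form of Hoeffding's inequality.

Unless stated otherwise, functions on the nonnegative integers are extended to $[0,\infty)$ by linear interpolation. By (2), each $h_t$ is then convex and nonincreasing.

Put $\phi(T,k)=h_T(T-2k)$. By (2), this is the potential $\phi_0(0)$ given by formula (6) of [10]. For integer $k$ it equals $2^{-T}\binom{T+1}{\le k}$.

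**Theorem 1** (*Upper bound* [10, Theorems 1 and 4])**.** *For $B=[-1,+1]$, the shepherd can ensure that at most $m\phi(T,k)$ sheep finish home.*

## 3. Lower bounds

Our main result is a converse to Theorem 1.

**Theorem 2** (*Continuous sheep*)**.** *There is an absolute integer constant $K$ with the following property. For $B=[-1,+1]$ and all positive integers $m$, $2k$ and $T>2k$, the sheep can ensure in the sign game that at least*
$$m\phi(T,k)-K$$
*of them finish home.*

No $K<1$ is possible, even for a fixed $m$. A shepherd who puts positive weight on one sheep and zero weight on the others keeps that sheep from home, while $\phi(2k+1,k)\to1$ as $k\to\infty$.

**Theorem 3** (*Abstaining sheep*)**.** *Let $B=\{-1,0,+1\}$.*

(a) *For all positive integers $m$, $2k$ and $T>2k$, the sheep can ensure in the sign game that at least $m\phi(T,k)-\log_2k-12$ of them finish home.*

(b) *For every sufficiently large $k$ there are $m$ and $T$ for which the shepherd can keep all sheep from home, although $m\phi(T,k)\ge\frac12\log_3k-\log_3\ln k-C$.*

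We defer the proofs and first draw the consequences for learning. For real $u\ge1$, let
$$D(u,k)=\max\{T\ge2k:\ u\,\phi(T,k)\ge1\}.$$
The mistake bound of [10] is $D(m,k)$.

**Theorem 4** (*Expert learning*)**.**

(a) *Suppose that $j$ of $m\ge j+K$ continuous experts are promised to have loss at most $k$. The master of [10], run with horizon $D(m/j,k)+1$, makes at most $D(m/j,k)$ mistakes. Every deterministic master can be forced to make $D(m/(j+K),k)$ mistakes.*

(b) *For $j=1$, $m\ge2$ and integer $k$, continuous experts can force every deterministic master to make $D(m,k)-O(1+\sqrt{k/\ln m})$ mistakes.*

(c) *For $j=1$ and $m\ge2K+2$, continuous experts can force every deterministic master to make $2k+\lfloor c\sqrt k\rfloor$ mistakes. Against abstaining experts, some weighted-majority master makes at most $2k+3^{m-1}$.*

**Proof.** (a) For $T=D(m/j,k)+1$ we have $m\phi(T,k)<j$, so by Theorem 1 a $T$-th mistake would break the promise. For $T=D(m/(j+K),k)$ we have $m\phi(T,k)-K\ge j$, and Theorem 2 applies. If this $T$ equals $2k$, all experts simply predict $0$.

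(b) For bounded $m$, (3) gives $D(m,k)=2k+O(1+\sqrt k)$, and $2k$ mistakes can always be forced. So let $m$ be large. Put $u=m/(K+1)$, $T_0=D(u,k)+1$ and $d_0=T_0-2k$. From $\phi(T_0,k)<1/u$ and (3) we get $d_0\ge c\sqrt{k\ln m}$.

Termwise comparison gives $\binom{T+1}{\le k-1}\le\frac k{T+2-k}\binom{T+1}{\le k}$. By Pascal's rule,
$$\frac{\phi(T+1,k)}{\phi(T,k)}\le1-\frac{d_0+2}{2(k+d_0+2)}\qquad(T\ge T_0).$$
Thus $\phi$ falls by a further factor $K+1$ within $O(1+k/d_0)$ rounds. Hence $D(m,k)-D(u,k)=O(1+\sqrt{k/\ln m})$, and (a) finishes the proof.

(c) By (1) and (2),
$$1-\phi(T,k)\le Cd/\sqrt T.\tag{4}$$
So $D(2,k)\ge2k+\lfloor c\sqrt k\rfloor$, and the first claim follows from (a). The second follows from Lemma 1 below, under which no sheep gets home if $T-2k>3^{m-1}$. □

## 4. Analysis of the drifting game for abstaining experts

**Lemma 1.** *For $B=\{-1,0,+1\}$, the shepherd can keep every sheep within distance $3^{m-1}$ of its starting point forever.*

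**Proof.** Let $V$ contain one vector from each pair $\pm v$ of nonzero vectors in $B^m$. The shepherd keeps the total displacement $s$ of the form $\sum_{v\in V}a_vv$ with all $|a_v|\le1$. This suffices, because each coordinate is nonzero in exactly $3^{m-1}$ members of $V$.

Among such representations of $s$, take the one minimizing $\frac12\sum_v a_v^2$. This convex program has linear constraints, so it has a Lagrange multiplier $\lambda\in\mathbb R^m$ for which each $a_v$ is $\lambda\cdot v$ truncated to $[-1,1]$. The shepherd plays $w=-\lambda$. If the sheep move by $\epsilon v$ with $\epsilon=\pm1$, then $\epsilon\lambda\cdot v\le0$. Hence $\epsilon a_v\le0$ and $|a_v+\epsilon|\le1$, as required. □

**Proof of Theorem 3.** For (b), take $m=\lfloor\log_3(\sqrt k/\ln k)\rfloor$ and $d=3^m$. Lemma 1 keeps all sheep from home, while (4) gives $m\phi\ge m-C$.

For (a), we set a few sheep aside to cancel the imbalance of the others, one binary digit each. Create *posts* $l=1,\dots,L$, where $L=\lceil\log_2 4k\rceil$. Each post holds at most one sheep, and initially all are vacant. A sheep that reaches $0$ stays there, leaves its post if it has one, and has value $1$. A sheep at $x\ge1$ on post $l$ has value $1-2^{-l}x$. Any other sheep is *free*. When $\tau$ rounds remain, a free sheep at $x$ has value $h_\tau(x)$ and weight
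$$w(x)=\tfrac12\big(h_{\tau-1}(x-1)-h_{\tau-1}(x+1)\big)\in[0,\tfrac12].$$
The initial total value is $m\phi$. Convexity gives
$$1-h_\tau(x)=\big(1-h_{\tau-1}(x-1)\big)+w(x)\ge x\,w(x).$$
So placing a free sheep with $w(x)\ge2^{-l}$ on a vacant post $l$ does not lower its value. Before each round, make such placements until none is possible. Let $W$ be the largest weight of a remaining free sheep, or $0$ if there is none. Every post with $2^{-l}\le W$ is now occupied.

Choose signs $z_i=\pm1$ for the free sheep so that $s=\sum_i z_iw(x_i)$ lies in $[0,W]$. To do this, give each new term the sign opposite to the running sum, and reverse all signs at the end if necessary. If the $l$-th binary digit of $s$ is $1$ and $l\le L$, then $2^{-l}\le W$, so post $l$ is occupied. Give its sheep the move $-1$. All other sheep get $0$.

Whichever sign the opponent picks, the total value falls by at most $\min(2^{-L},W)$. The rounds with $\tau\le4k$ therefore cost at most $1$ together. For $\tau>4k$, every sheep has $x\ge\tau-2k>\tau/2$. Then (3) gives $w(x)\le h_\tau(x)\le e^{-\tau/8}$, so these rounds cost at most $8$ together. At the end, free sheep have value $0$, and the posts contribute at most $L\le\log_2k+3$. □

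## 5. Analysis of the drifting game for continuous experts

In this section we prove Theorem 2. If $T-d$ is odd, then $h_T(d)=h_{T-1}(d)$ and the sheep can stand still for one round. So we assume $1\le d\le T$ and $T\equiv d \pmod 2$. We label rounds backwards: round $\tau$ is played when $\tau$ rounds remain.

The idea is as follows. In each round one sheep, the *pivot*, shortens its step so that the opponent's sign hardly matters. Slowing a sheep at $x$ costs about $q_\tau(x)$, which can be of order $1/\tau$. These costs could add up to a logarithm. They are much smaller when $x$ is well below or well above $\sqrt\tau$. In early rounds we expect all sheep to be far from home. In later rounds we expect many to be close to home, and one of those can be the pivot. To stop the opponent from upsetting these predictions, we subtract a penalty for each of them from the potential, and let the pivot balance the penalties too.

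### 5.1. Three estimates

The following facts about random walks are proved in Section 6. Let $\rho_l=m\,q_{T-2l}(d)$, the expected number of $m$ walks from $d$ that first reach $0$ with $2l$ steps to spare.

**Lemma 2.** *There are integers $1\le n\le J$ such that*

(i) $m\,h_{T-n+1}(d)\ge m\,h_T(d)-C$;

(ii) $\rho_l\ge c/\sqrt{l\,n}$ *for $n\le l<J/2$;*

(iii) $m\,h_{T-2sJ}(d)\le2^{2-s}$ *for all integers $s\ge3$.*

For even $R\ge2$, let $f_R(x)=\max(0,\,1-|x-R|/R)$. This tent function vanishes outside $(0,2R)$.

**Lemma 3.** *Let $2R\le\sqrt t$, and let $t'\in\{t-1,t\}$ have the parity of $d$. Then $(P^tf_R)(d)\ge cR^2q_{t'}(d)$.*

Write $\Delta p(x)=p(x+1)-2p(x)+p(x-1)$. Let $\alpha(p)$ be the maximum, and $\beta(p)$ the sum, of $|\Delta p(x)|$ over the integers $x\ge1$.

**Lemma 4.** *Uniformly over even $R\ge2$,*
$$\sum_{t\ge0}\alpha(P^tf_R)\le C,\qquad\sum_{t\ge0}\beta(P^tf_R)^2\le C,\qquad\beta(P^tf_R)\le\frac C{\sqrt{t+1}}.$$

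The strategy has two parameters, an integer $r\ge1$ and a number $\Lambda\ge6^8$. Lemma 7 fixes both as absolute constants. The constants $c,C$ do not depend on them, while those in $O(\cdot)$ may.

### 5.2. The moves

We keep all positions nonnegative. Call a sheep *whole* if its position is a positive integer, and *loose* if its position is not an integer. We also maintain that at most two sheep are loose. If all sheep are home, they stand still and we are done. Otherwise, define a vector $z^0$ as follows.

- Order the whole sheep by increasing position. The first $r$ (or all, if there are fewer) get $+1$. The rest get $-1,+1,-1,\dots$
- A loose sheep at $x_i$ gets $\pm\operatorname{dist}(x_i,\mathbb Z)$. If there are two, choose the signs so that one lands on an integer in $x+z^0$ and the other does in $x-z^0$.
- Sheep at $0$ get $0$.

Reverse the nonzero coordinates one at a time, first those of the whole sheep in order and then those of the loose sheep. This gives a polygonal path with vertices $z^0,z^1,\dots,-z^0$. Our move $z$ will lie on a segment of this path. The pivot is the sheep whose coordinate varies along that segment.

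Both invariants hold for $x\pm z$. A whole sheep moves by at most $1$, and a loose sheep stays in the closed unit interval between its neighboring integers. If the pivot is whole, at most one loose sheep stays loose, and only the pivot can become loose. If the pivot is loose, no whole sheep becomes loose.

**Lemma 5.** *Let $p$ be finitely supported and let $z$ lie on the path. Put $Y=\sum_i(Pp)(x_i)$ and $Y^\pm=\sum_ip(x_i\pm z_i)$. Then*
$$\left|\tfrac12(Y^++Y^-)-Y\right|\le2\alpha(p),\qquad|Y^+-Y^-|\le6r\beta(p).$$

**Proof.** Only the pivot and the loose sheep contribute to the first difference. For each of them, the average of $p(x_i\pm z_i)$ lies between $p(x_i)$ and $(Pp)(x_i)$. These two values differ by at most $\alpha(p)/2$.

The whole sheep contribute $\sum_iz_iv(x_i)$ to $Y^+-Y^-$, where $v(x)=p(x+1)-p(x-1)$. The function $v$ vanishes eventually and has total variation at most $2\beta(p)$. The partial sums of $z^0$ over the ordered whole sheep lie in $[0,r]$. Those of any vector on the path therefore have absolute value at most $2r$. Summation by parts bounds this contribution by $4r\beta(p)$. Finally, all slopes of $p$ are at most $\beta(p)$ in absolute value, so each loose sheep contributes at most $\beta(p)$. □

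### 5.3. The value of a sheep

We average over $n$ deadlines, with $n$ from Lemma 2. Put
$$H_\tau=\frac1n\sum_{l=0}^{n-1}h_{\tau-l},\qquad e_\tau=H_\tau-H_{\tau-1}=\frac1n\sum_{l=0}^{n-1}q_{\tau-l}.$$
Each $H_\tau$ is convex and nonincreasing, and $H_\tau\le PH_{\tau-1}$.

A loose sheep pays in advance for the time it needs to return to an integer. For integers $y\ge0$, define
$$\kappa_0(y)=0,\qquad\kappa_\tau(y)=e_\tau(y)+e_\tau(y+1)+\tfrac12\kappa_{\tau-1}(y).$$
For real $x\ge0$, define
$$\psi_\tau(x)=H_\tau(x)-\kappa_\tau(\lfloor x\rfloor)\,\mathbf 1(x\notin\mathbb Z),\qquad\gamma_\tau(x)=\max\{\kappa_\tau(y):y\in\mathbb Z_{\ge0},\ |y-x|\le1\}.$$

**Lemma 6.** *Let $z$ lie on the path. The average of $\psi_{\tau-1}(x_i\pm z_i)$ is at least $\psi_\tau(x_i)$ if $i$ is not the pivot, and at least $\psi_\tau(x_i)-3\gamma_\tau(x_i)$ if it is. Moreover,*
$$\gamma_\tau(x)\le\frac C{\tau+n},\qquad\gamma_\tau(x)\le\frac C{(x+1)^2},\qquad\gamma_\tau(x)\le\frac{C(x+1)}{\tau^{3/2}}\ \text{ if }\tau\ge4n.\tag{5}$$

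**Proof.** For a non-pivot at an integer, use $H_\tau\le PH_{\tau-1}$. A loose non-pivot lands on an integer under at least one sign. Its average value is therefore at least
$$H_\tau(x_i)-e_\tau(x_i)-\tfrac12\kappa_{\tau-1}(\lfloor x_i\rfloor)\ge\psi_\tau(x_i).$$
For the pivot, $\kappa_{\tau-1}\le2\kappa_\tau$ gives
$$0\le H_{\tau-1}(x_i\pm z_i)-\psi_{\tau-1}(x_i\pm z_i)\le2\gamma_\tau(x_i).\tag{6}$$
By convexity, the average of $H_{\tau-1}(x_i\pm z_i)$ is at least $H_{\tau-1}(x_i)\ge\psi_\tau(x_i)-\gamma_\tau(x_i)$. This proves the first claim.

For (5), note that (1) and (2) give $q_t(y)\le C\min\{t^{-1},(y+1)^{-2},yt^{-3/2}\}$ for $t\ge1$, and that
$$\kappa_\tau(y)=\sum_{l=0}^{\tau-1}2^{-l}\big(e_{\tau-l}(y)+e_{\tau-l}(y+1)\big).$$
The second bound follows at once. We have $e_\tau\le1/n$ always, and $e_\tau\le C/\tau$ for $\tau\ge2n$. So $e_\tau\le C/(\tau+n)$, and the first bound follows from $(\tau+n)/(\tau-l+n)\le1+l$. For the third, the terms with $l\le\tau/4$ involve only $q_t$ with $t\ge\tau/2$. The other terms total at most $4\cdot2^{-\tau/4}$. □

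Fix an absolute constant $A$ such that $5\gamma_\tau(x)\le A/(\tau+n)$ always.

### 5.4. The penalties

Define the *middle* and *early* rounds by
$$\mathcal M=\{\sigma\in\mathbb Z:\Lambda n\le\sigma\le\tfrac12\min(J,T)\},\qquad\mathcal E=\{\sigma\in\mathbb Z:\Lambda J\le\sigma\le T\}.$$
Either set may be empty. For each round $\sigma$ and $\sigma\le\tau\le T$ we define a continuous penalty $g_{\sigma,\tau}(x)\ge0$. It is zero if $\sigma\notin\mathcal M\cup\mathcal E$.

**Middle rounds.** For $\sigma\in\mathcal M$, let $R_\sigma$ be the least even integer that is at least $\sigma^{3/8}n^{1/8}$. Since $\Lambda\ge6^8$,
$$2R_\sigma\le6\sqrt\sigma\,(n/\sigma)^{1/8}\le\sqrt\sigma\le\sqrt{T-\sigma}.\tag{7}$$
Lemma 3, together with Lemma 2(ii) for $l=\lceil\sigma/2\rceil$, gives
$$\mu_\sigma:=m\,(P^{T-\sigma}f_{R_\sigma})(d)\ge cR_\sigma^2\rho_l\ge c(\sigma/n)^{1/4}.\tag{8}$$
Let $\Gamma(u)=4\max(0,1-u)^2$, and put
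$$g_{\sigma,\tau}(x)=\frac A\sigma\,\Gamma\Big(\frac1{\mu_\sigma}\sum_i(P^{\tau-\sigma}f_{R_\sigma})(x_i)\Big).$$
This penalty vanishes at the start of the game. On $[0,\infty)$ we have $|\Gamma'|\le8$, and $\Gamma'$ is $8$-Lipschitz. So for $\tau>\sigma$ and $p=P^{\tau-1-\sigma}f_{R_\sigma}$, Lemma 5 gives
$$\frac12\sum_\pm g_{\sigma,\tau-1}(x\pm z)\le g_{\sigma,\tau}(x)+\frac A\sigma\Big(\frac{16\alpha(p)}{\mu_\sigma}+\frac{36r^2\beta(p)^2}{\mu_\sigma^2}\Big).\tag{9}$$
Let $\varepsilon_\tau$ be the sum of the last term over all $\sigma\in\mathcal M$ with $\sigma<\tau$. Summing over $\tau$ first, and using Lemma 4 and (8), we obtain
$$\sum_\tau\varepsilon_\tau\le Cr^2\sum_{\sigma\ge n}\frac1\sigma\Big(\frac n\sigma\Big)^{1/4}=O(1).\tag{10}$$

**Early rounds.** For $\sigma\in\mathcal E$, let $y_\sigma=\lceil\sigma^{3/4}J^{-1/4}\rceil$, which is at most $\lfloor\sigma/2\rfloor$. Put
$$g_{\sigma,\tau}(x)=\frac A\sigma\cdot\frac{\sum_ih_{\tau-\lceil\sigma/2\rceil}(x_i)}{h_{\lfloor\sigma/2\rfloor}(y_\sigma)}.$$
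For $t\ge1$, the average of $h_{t-1}(x_i\pm z_i)$ is at most $h_t(x_i)$. For a whole sheep this follows from convexity, and for any other sheep the average is $h_{t-1}(x_i)$. Hence
$$\frac12\sum_\pm g_{\sigma,\tau-1}(x\pm z)\le g_{\sigma,\tau}(x)\qquad(\tau>\sigma).\tag{11}$$
At the start of the game, Lemma 2(iii) with $s=\lfloor\sigma/(4J)\rfloor$ bounds the numerator by $8\cdot2^{-\sigma/(4J)}$. By (3), the denominator is at least $c\exp(-C\sqrt{\sigma/J})$. Therefore
$$\sum_{\sigma\in\mathcal E}g_{\sigma,T}(d,\dots,d)\le\sum_{\sigma\ge J}\frac{CJ}{\sigma^2}\le C.\tag{12}$$

### 5.5. The strategy

The potential of a position $x$ is
$$F_\tau(x)=\sum_i\psi_\tau(x_i)-\sum_{\sigma=1}^\tau g_{\sigma,\tau}(x).$$
In round $\tau$, consider the imbalance $I(z)=F_{\tau-1}(x+z)-F_{\tau-1}(x-z)$. Since $I(-z^0)=-I(z^0)$, some segment of the path has $I\ge0$ at one end and $I\le0$ at the other. Take the first such segment, and let $x_*$ be the position of its pivot.

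By (6), along this segment $I$ is within $2\gamma_\tau(x_*)$ of a continuous function, obtained by using $H_{\tau-1}$ in place of $\psi_{\tau-1}$ for the pivot. By the intermediate value theorem, that function has absolute value at most $2\gamma_\tau(x_*)$ at some point $z$ of the segment. There $|I(z)|\le4\gamma_\tau(x_*)$. The sheep name this $z$.

The smaller of the two values $F_{\tau-1}(x\pm z)$ is their average minus $|I(z)|/2$. So Lemma 6, (9) and (11) give
$$\min_\pm F_{\tau-1}(x\pm z)\ge F_\tau(x)-\big[5\gamma_\tau(x_*)-g_{\tau,\tau}(x)\big]-\varepsilon_\tau.\tag{13}$$
The term $g_{\tau,\tau}$ appears because the penalty for round $\tau$ is part of $F_\tau$ but not of $F_{\tau-1}$. It remains to locate the pivot.

**Lemma 7.** *One can choose $r$ and $\Lambda$ as absolute constants so that the following holds. If $\tau\in\mathcal M$ and $\sum_if_{R_\tau}(x_i)>\mu_\tau/2$, then $x_*<2R_\tau$.*

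**Proof.** By (8), for $\Lambda$ large in terms of $r$ we have $\mu_\tau\ge2(r+2)$. Then at least $r$ whole sheep lie in $(0,2R_\tau)$. It suffices to show that $I(z^0)<0<I(z^r)$, for then the pivot is one of the first $r$ whole sheep.

Since $\tau\ge4n$, the function $H_{\tau-1}$ is an average of functions $h_t$ with $3\tau/4\le t<\tau$. By (1) and (2), its slopes are at most $C/\sqrt\tau$ in absolute value. The weight
$$w(x)=H_{\tau-1}(x-1)-H_{\tau-1}(x+1)$$
is nonnegative and nonincreasing, and is at least $c/\sqrt\tau$ for integers $1\le x\le\sqrt\tau$.

At a vertex of the path, a whole sheep contributes $-z_iw(x_i)$ to $I$ through its value $\psi$. By (7), the first $r$ whole sheep contribute at most $-cr/\sqrt\tau$ at $z^0$, and at least $cr/\sqrt\tau$ at $z^r$.

We bound the other contributions in absolute value. The remaining whole sheep give an alternating sum of nonincreasing terms, which is at most $C/\sqrt\tau$. The loose sheep give at most $C/\sqrt\tau$, by the slope bound and (5). Only middle penalties occur in $F_{\tau-1}$. By Lemmas 4 and 5 and (8), they give at most
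$$Cr\sum_{\Lambda n\le\sigma<\tau}\frac1\sigma\Big(\frac n\sigma\Big)^{1/4}\frac1{\sqrt{\tau-\sigma}}\le\frac{Cr\Lambda^{-1/4}}{\sqrt\tau}.$$
To see the last inequality, split the sum at $\tau/2$. For smaller $\sigma$, use $(\tau-\sigma)^{-1/2}\le C\tau^{-1/2}$. For larger $\sigma$, use $\sigma^{-1}(n/\sigma)^{1/4}\le2\Lambda^{-1/4}/\tau$.

Thus $-I(z^0)$ and $I(z^r)$ are both at least $(cr-C-Cr\Lambda^{-1/4})/\sqrt\tau$. This is positive if we take first $r$ and then $\Lambda$ large enough. □

**Proof of Theorem 2.** We bound the bracket in (13) for each kind of round.

*Case 1: $\tau\in\mathcal M$.* If $\sum_if_{R_\tau}(x_i)\le\mu_\tau/2$, then $g_{\tau,\tau}(x)\ge A/\tau$ and the bracket is at most $0$. Otherwise Lemma 7, (5) and (7) bound it by $C\tau^{-1}(n/\tau)^{1/8}$. The sum over $\tau\ge n$ is $O(1)$.

*Case 2: $\tau\in\mathcal E$.* If $x_*\le y_\tau$, then again $g_{\tau,\tau}(x)\ge A/\tau$. Otherwise (5) bounds the bracket by $C/y_\tau^2\le C\tau^{-1}(J/\tau)^{1/2}$. The sum over $\tau\ge J$ is $O(1)$.

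*Case 3: all other rounds.* Here either $\tau<\Lambda n$ or $\frac12\min(J,T)<\tau\le\Lambda\min(J,T)$. The bracket is at most $A/(\tau+n)$, so these rounds contribute at most $3A\Lambda$.

Together with (10), this shows that the potential falls by $O(1)$ over the whole game, whatever the opponent does. By Lemma 2(i) and (12), its initial value is at least
$$mH_T(d)-C\ge m\,h_{T-n+1}(d)-C\ge m\,h_T(d)-O(1).$$
Its final value is $\sum_i\max(0,1-x_i)$. At most two sheep are loose, so this exceeds the number of sheep at home by at most $2$. □

## 6. Proofs of Lemmas 2–4

**Proof of Lemma 2.** If $T<12$, take $n=1$ and $J=2$. Otherwise there are two cases.

*Case 1: $d^2<3T$.* Then $d\le T/2$. By (1) and (2), $c\rho_0\le\rho_l\le C\rho_0$ for $0\le l\le T/4$. Take $J=\lfloor T/4\rfloor$ and $n=\min(\lceil1/\rho_0\rceil,J)$. Then
$$m\,h_T(d)-m\,h_{T-n+1}(d)\le C(n-1)\rho_0\le C,$$
which is (i). If $n\le l<J/2$, then $n\ge1/\rho_0$, so $\rho_l\ge c/n\ge c/\sqrt{l\,n}$. Finally $6J\ge T$, so the left side of (iii) is zero.

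*Case 2: $d^2\ge3T$.* Then $d\ge3$. For $t=T-2l\ge d$, (2) gives
$$\frac{\rho_{l+1}}{\rho_l}=\frac{t^2-d^2}{(t-1)(t-2)}=1-\frac{d^2-3t+2}{(t-1)(t-2)}.$$
This ratio lies in $[0,1)$ and decreases as $l$ grows. So $(\rho_l)$ is nonincreasing, log-concave and eventually zero. Take $n=\lceil1/\rho_0\rceil$, which gives (i) as before. Let $J$ be the least integer with $J\ge2n$ and $J\rho_J<1$.

We have $\rho_J<1/(2n)\le\rho_0/2$. Since the ratios decrease, $\rho_{l+J}\le\rho_l/2$ for all $l\ge0$. Hence
$$m\,h_{T-2sJ}(d)=\sum_{l\ge sJ}\rho_l\le J\rho_J\sum_{s'\ge s}2^{1-s'}\le2^{2-s},$$
which is (iii).

If $n\le l<J/2$, then $J-1\ge2n$, and minimality gives $\rho_{J-1}\ge1/(J-1)$. Put $\theta=l/(J-1)\le\frac12$. Log-concavity yields
$$l\rho_l\ge l\,\rho_0^{1-\theta}\rho_{J-1}^\theta\ge(l/n)^{1-\theta}\theta^\theta\ge\tfrac12\sqrt{l/n},$$
which is (ii). □

**Proof of Lemma 3.** We may assume $t'\ge d$, since otherwise $q_{t'}(d)=0$. By reflection,
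$$(P^tf_R)(d)=\sum_{y\ge1}f_R(y)\pi_t(y),\qquad\text{where }\pi_t(y)=b_t(d-y)-b_t(d+y)\ge0.$$
Write $b=b_{t'}$. For $2\le a\le t'$ of the parity of $t'$, we have $b(a-2)-b(a)=b(a)(2a-2)/(t'-a+2)$. Summing this identity, we find that for $0\le u\le v\le t'$, both of that parity,
$$b(u)-b(v)\ge b(v)\,\frac{v^2-u^2}{2t'}.\tag{14}$$

Let $y$ be even with $2\le y\le2R$. If $y\le d$, then (14) gives
$$\pi_{t'}(y)\ge b(d-y)-b(d)\ge b(d)\,\frac{yd}{2t'}=\tfrac12y\,q_{t'}(d).$$
If $y>d$, then $y+d\le2\sqrt t\le t'$, because $t\ge16$. So (14) and (1) give
$$\pi_{t'}(y)=b(y-d)-b(y+d)\ge b(y+d)\,\frac{2yd}{t'}\ge cy\,q_{t'}(d).$$
If $t=t'+1$, then $\pi_t(y)\ge\frac12\pi_{t'}(y+1)$ for odd $y\ge1$. In either case, $\pi_t(y)\ge cR\,q_{t'}(d)$ for at least $R/2$ integers $y\in[R/2,3R/2]$. On that interval $f_R\ge\frac12$. □

**Proof of Lemma 4.** Extend $f_R$ by zero to $\mathbb Z$, and let $E$ be the shift to the right. By reflection,
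$$(P^tf_R)(x)=(f_R*b_t)(x)-(f_R*b_t)(-x).$$
The second difference of $f_R$ is $1/R$ at $0$ and $2R$, is $-2/R$ at $R$, and vanishes elsewhere. Hence $\Delta(f_R*b_t)=R^{-1}(1-E^R)^2b_t$. Since $R$ is even, $1-E^R$ is a sum of $R/2$ shifts of $1-E^2$. So, in both the $\ell_1$ and the $\ell_\infty$ norm,
$$\|\Delta(f_R*b_t)\|\le\min\Big\{\frac4R\|b_t\|,\ \frac R4\|(1-E^2)^2b_t\|\Big\}.$$
Each $b_s$ is unimodal on its parity class, so $\|(1-E^2)b_s\|_1=2\|b_s\|_\infty\le C/\sqrt{s+1}$. Write $b_t$ as a convolution of three factors $b_s$ with $s\ge\lfloor t/3\rfloor$, and apply $1-E^2$ to two of them. This gives
$$\|(1-E^2)^2b_t\|_1\le\frac C{t+1},\qquad\|(1-E^2)^2b_t\|_\infty\le\frac C{(t+1)^{3/2}}.$$
Consequently,
$$\beta(P^tf_R)\le C\min\Big\{\frac1R,\frac R{t+1}\Big\},\qquad\alpha(P^tf_R)\le\frac C{\sqrt{t+1}}\min\Big\{\frac1R,\frac R{t+1}\Big\}.$$
Splitting each sum at $t=R^2$ proves the first two claims. The third holds because a minimum of two numbers is at most their geometric mean. □

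## 7. Conclusion

For integer $2k$, the potential of Mukherjee and Schapire gives, up to an absolute constant, the number of continuous experts that an adversary can keep within the loss bound. No deterministic master can therefore gain more than a constant factor in the number of experts. For abstaining experts the same potential is off by $\Theta(\log k)$ experts in the worst case.

We have not optimized $K$, and the leading constants in the two parts of Theorem 3 differ. Our proof of Theorem 2 also uses the common starting point of the sheep, through Lemma 2. We leave open whether the error remains bounded when each expert has its own loss bound.
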